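\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\title{The Euclidean Dimension of\\ Possibly Single-Crossing Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{fact*}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}\noindent
A profile of approval votes is \emph{possibly single-crossing} if its votes can be
completed to rankings that form a single-crossing profile. This is the largest of the
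domains that Elkind and Lackner proposed as models of one-dimensional dichotomous
preferences. We ask how many dimensions it takes to explain such a profile spatially,
with each voter approving the candidates in a Euclidean ball around her.
For $n$ voters, $m$ candidates and $\mu=\min\{n,m\}\ge2$, we show that the worst-case
answer lies between $\Omega(\mu^{1/3})$ and $\calO((\mu\log\mu)^{1/3})$.
If each vote may be altered on a fraction $\eps\le 1/2$ of the candidates, the worst
case over all $n$ and $m$ lies between $\Omega(\eps^{-1/2})$ and
$\calO(\eps^{-1/2}\log(1/\eps))$.
The first result also shows that the largest sign rank of an above/below matrix of
points and pseudolines grows with exponent $1/3$; the known bound through
VC dimension has exponent $1/2$.
\end{abstract}

\section{Introduction}
Spatial models are among the oldest explanations of how people vote: voters and
candidates occupy points in a space of issues, and each voter favors the candidates
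that are close to her. Any profile can be explained in this way if there are
sufficiently many issues, so the informative quantity is the number of dimensions
that the explanation needs. \citet{BL07} study this number for rankings,
\citet{Pet17} considers the complexity of recognizing profiles of a given dimension,
and \citet{ACH25} give bounds for graphs whose edges are required to be short or long,
a setting that includes approval votes.

For approval votes, \citet{EL15} describe a hierarchy of domains, each of which
expresses in its own way that an election has a single underlying axis. They show
that a profile can be completed to single-peaked rankings exactly when it has a
spatial explanation on the real line. The profiles that can be completed to
single-crossing rankings, called \emph{possibly single-crossing} (PSC), behave
differently. They include every other domain in the hierarchy, and an example with
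three candidates shows that a line is not always enough for them. \citet{CW23} later
showed that PSC profiles can be recognized in polynomial time. However, it does not
seem to have been asked how far from the line these profiles can be. Are two or
three dimensions always enough? If not, how many are?

Earlier work in geometry and learning theory gives partial information. PSC profiles
are the ABA-free hypergraphs of \citet{KP19}, which describe the positions of points
relative to pseudolines. The dimension of a profile is, up to an additive constant,
the \emph{sign rank} of its approval matrix. A PSC matrix has VC dimension at most~$2$,
so a theorem of \citet{AMY16} bounds its sign rank by $\calO(m^{1/2})$ when there are
$m$ voters and $m$ candidates. This is the best previous upper bound that we know of.
The same authors show that some matrices of VC dimension $2$ have sign rank
$\Omega(m^{1/2}/\log m)$, so a better exponent has to come from other properties
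of the domain.

In this paper we show that the correct exponent is $1/3$. With $n$ voters,
$m$ candidates and $\mu=\min\{n,m\}\ge 2$, every PSC profile has a spatial explanation
in dimension $\calO((\mu\log\mu)^{1/3})$, even if all voters must use the same radius,
and some PSC profiles need dimension $\Omega(\mu^{1/3})$. In contrast, three dimensions
suffice for all other domains in the hierarchy. Since a spatial model is rarely
expected to fit perfectly, we also allow it to be wrong about a fraction $\eps\le1/2$
of the candidates in each vote. Then $\calO(\eps^{-1/2}\log(1/\eps))$ dimensions suffice
for PSC profiles of any size, and some of them need $\Omega(\eps^{-1/2})$.
In both cases a logarithmic gap remains (see Table~\ref{tab:dim} for a summary).

Our main contribution is the pair of upper bounds. We divide the candidates into small
blocks, using standard methods from range searching, and then show that all blocks can
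be represented in \emph{one} low-dimensional space of functions of the voter
(Lemma~\ref{lem:space}). The lower bounds are assembled from known ideas.
\citet{FPS24} obtain many families of curves by perturbing the incidences in a grid of
points and lines. Counting gives lower bounds on sign rank, as shown by \citet{AFR85},
and \citet{HHPTZ22} apply this method to point--line incidences. Counting only the
entries that can be chosen freely avoids the loss of a logarithm, as in the
bound of \citet{ACH25} on the number of edges.

\section{Basic Definitions}
We write $[n]=\{1,\dots,n\}$. Logarithms are to base $2$, and all constants hidden in
asymptotic notation are absolute.

Let $C$ be a set of $m$ candidates. A \emph{profile} over $C$ is a list
$\calP=(v_1,\dots,v_n)$ of subsets of $C$; the \emph{vote} $v_i$ consists of the
candidates that voter $i$ approves. Voter $i$ \emph{splits} a set $B\subseteq C$ if she
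approves some but not all of its members. The \emph{transpose} of $\calP$ is the profile
over $[n]$ in which each $c\in C$ casts the vote $N(c)=\{i: c\in v_i\}$.

A \emph{ranking} is a strict total order on $C$. A list of rankings
$(\succ_1,\dots,\succ_n)$ is \emph{single-crossing} if, as we go along the list, the
relative order of any two candidates changes at most once. It is a \emph{refinement} of
$\calP$ if $a\succ_i b$ whenever $a\in v_i$ and $b\notin v_i$. A profile is
\emph{possibly single-crossing (PSC)} if its voters can be ordered so that it has a
single-crossing refinement. This property is preserved when we delete or copy voters
or candidates: it suffices to keep copies next to each other, in a fixed order.

A real $n\times m$ matrix $F$ \emph{represents} $\calP$ if $F_{ic}>0$ for all $c\in v_i$
and $F_{ic}<0$ for all $c\notin v_i$. The \emph{sign rank} $\sr(\calP)$ is the smallest
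rank of such a matrix. It is unchanged by transposition and by copying voters or
candidates, and deletions cannot increase it.

\section{Euclidean Restrictions}
Each of the three Euclidean domains of \citet{EL15} makes sense in any dimension
$d\ge1$ (see also \citealp{Pet17}). Below, $\rho$ denotes a map from voters and
candidates to $\R^d$.

\begin{enumerate}
\item \emph{Dichotomous Uniformly Euclidean ($d$-DUE)}:
there are a map $\rho$ and a radius $r$ with
$v_i=\{c:\|\rho(i)-\rho(c)\|\le r\}$ for all $i$.
\item \emph{Dichotomous Euclidean ($d$-DE)}:
the same, except that each voter $i$ has her own radius $r_i$.
\item \emph{Possibly Euclidean ($d$-PE)}:
there is a map $\rho$ such that no voter is equidistant from two candidates, and ranking
the candidates by increasing distance gives a refinement of $\calP$.
\end{enumerate}

\begin{definition}
The \emph{dimension} $\dim(\calP)$ is the least $d\ge1$ such that $\calP$ is $d$-DE.
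For $0<\eps\le1/2$, we let $\dim_\eps(\calP)$ be the least dimension of a profile
$(v'_1,\dots,v'_n)$ over $C$ with $|v_i\triangle v'_i|\le\eps m$ for every $i\in[n]$.
\end{definition}

\begin{table}
\begin{center}
\begin{tabular}{l|c|c}
domain & lower bound & upper bound\\
\hline
CI and its subdomains & $1$ & $1$\\
VI & $2$ & $3$\\
PSC & $\Omega(\mu^{1/3})$ & $\calO((\mu\log\mu)^{1/3})$\\
PSC, error $\eps$, any size & $\Omega(\eps^{-1/2})$ & $\calO(\eps^{-1/2}\log(1/\eps))$\\
all profiles & $\Omega(\mu)$ & $\mu$
\end{tabular}
\caption{Worst-case dimension, where $\mu=\min\{n,m\}$ is large. The rows for PSC are
Theorems~\ref{thm:lower}, \ref{thm:exact} and~\ref{thm:approx}. The first row and the
lower bound for VI are due to \citet{EL15}; the last lower bound is due to \citet{AFR85}.}
\label{tab:dim}
\end{center}
\end{table}

\subsection{Relations}
A standard argument shows that the choice among the three models changes the dimension
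by at most~$2$.

\begin{proposition}\label{prop:rank}
For every profile $\calP$ and every $d\ge 1$, each of the following statements implies
the next: (a)~$\sr(\calP)\le d$; (b)~$\calP$ is $d$-DUE; (c)~$\calP$ is $d$-DE;
(d)~$\calP$ is $d$-PE; (e)~$\sr(\calP)\le d+2$.
\end{proposition}
\begin{proof}
Under (a), there are nonzero vectors $x_i,y_c\in\R^d$ such that the matrix
$(\langle x_i,y_c\rangle)$ represents $\calP$. After scaling them to unit length, we
obtain (b) with radius $\sqrt2$. Clearly (b) implies (c). Under (c), each voter is
strictly closer to the candidates she approves than to the others. A small generic
perturbation preserves this and removes all ties, which gives (d). Under (d), we can
choose reals $\theta_i$ so that the matrix with entries
\[
\theta_i-\|\rho(i)-\rho(c)\|^2
=\bigl(\theta_i-\|\rho(i)\|^2\bigr)+2\langle\rho(i),\rho(c)\rangle-\|\rho(c)\|^2
\]
represents $\calP$. Its rank is at most $d+2$.
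\end{proof}

A profile satisfies \emph{Candidate Interval (CI)} if the candidates can be numbered so
that each vote is an interval, and \emph{Voter Interval (VI)} if its transpose satisfies
CI. Apart from PSC itself, every domain in the hierarchy of \citet{EL15} is contained in
one of these two. Both have sign rank, and hence dimension, at most~$3$: the interval
$\{s,\dots,t\}$ is the set of integers $j$ at which the quadratic polynomial
$(j-s+\frac12)(t+\frac12-j)$ is positive, and an empty vote is represented by the
constant $-1$.

Transposition exchanges CI and VI, and it maps PSC to itself. The latter fact is due to
\citet{KP19}, in the language of hypergraphs; we include a proof.

\begin{lemma}\label{lem:transpose}
The transpose of a PSC profile is PSC.
\end{lemma}
\begin{proof}
Let $(\succ_1,\dots,\succ_n)$ be a single-crossing refinement, and number the candidates
so that $c_1\succ_1\dots\succ_1 c_m$. Start with the list of voters $1,\dots,n$. For
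$j=1,\dots,m$, move the members of $N(c_j)$ to the front, keeping the order within
$N(c_j)$ and within its complement. The $m$ lists obtained form a refinement of the
transpose.

Suppose that voters $i<i'$ change their order at step $j$ and change it back at step
$j'>j$. Then $i$ approves $c_{j'}$ but not $c_j$, whereas $i'$ approves $c_j$ but not
$c_{j'}$. Hence $c_j\succ_1c_{j'}$, $c_{j'}\succ_ic_j$ and $c_j\succ_{i'}c_{j'}$,
a contradiction.
\end{proof}

\subsection{Lower bounds}
We first describe a large family of PSC profiles, adapting the construction of
\citet{FPS24}. Given $k\ge1$, let the voters be the $2k^3$ pairs
$(x,y)\in[k]\times[2k^2]$ and the candidates the $k^3$ pairs $(a,b)\in[k]\times[k^2]$.
In a \emph{$k$-grid profile}, voter $(x,y)$ approves $(a,b)$ if $ax+b>y$ and disapproves
it if $ax+b<y$. The voter--candidate pairs with $ax+b=y$ are \emph{free} and may be decided
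arbitrarily. Every candidate is in $k$ free pairs, so there are $k^4$ free pairs and
$2^{k^4}$ such profiles.

\begin{lemma}\label{lem:grid}
Every $k$-grid profile is PSC.
\end{lemma}
\begin{proof}
Let $s_x(a,b)=ax+b+\frac15$ if voter $(x,ax+b)$ approves $(a,b)$, and
$s_x(a,b)=ax+b-\frac15$ otherwise. Then voter $(x,y)$ approves $c$ if and only if
$s_x(c)>y$. Order the voters by $x$, and let $(x,y)$ rank the candidates by decreasing
$s_x$, breaking ties in a fixed way. This is a refinement. If $a>a'$, then
$s_x(a,b)-s_x(a',b')$ grows by at least $\frac15$ when $x$ grows by~$1$. If $a=a'$ and
$b\ne b'$, it always has the sign of $b-b'$. Thus the refinement is single-crossing.
\end{proof}

To see that most of these profiles have large dimension, we use the following result.

\begin{fact*}[\citealp{War68}]
Let $E\ge\nu\ge1$. Any $E$ real polynomials of degree at most $2$ in $\nu$ variables
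attain at most $(8eE/\nu)^\nu$ sign vectors in $\{+,-\}^E$.
\end{fact*}

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $k=120(d+2)$ and $n,m\ge2k^3$. There is a PSC profile with $n$ voters and
$m$ candidates that differs from every $d$-PE profile in more than $nm/(64k^2)$
voter--candidate pairs. Consequently:
\begin{itemize}
\item[(1)] for all $n$ and $m$, some PSC profile $\calP$ with $n$ voters and
$m$ candidates has $\dim(\calP)=\Omega(\min\{n,m\}^{1/3})$;
\item[(2)] for all $0<\eps\le1/2$, some PSC profile $\calP$ has
$\dim_\eps(\calP)=\Omega(\eps^{-1/2})$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $E=k^4$. A $2k^3\times k^3$ matrix of rank at most $d+2$ is a product of two matrices
with $3k^3(d+2)=E/40$ entries in total, and its own entries are quadratic in these.
By Warren's bound, profiles of sign rank at most $d+2$ exhibit at most
$(320e)^{E/40}<2^{E/4}$ patterns on the free pairs. A Hamming ball of radius $E/8$
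contains at most $2^{H(1/8)E}<2^{3E/4}$ patterns, where $H$ is the binary entropy
function. Hence some $k$-grid profile $\calP_0$ differs in more than $E/8$ pairs from
every profile of sign rank at most $d+2$.

Obtain $\calP$ from $\calP_0$ by copying voters and candidates as evenly as possible
until there are $n$ voters and $m$ candidates. It is PSC by Lemma~\ref{lem:grid}. Each
voter has at least $n/(4k^3)$ copies, and each candidate at least $m/(2k^3)$. Suppose that
a $d$-PE profile $\calQ$ differs from $\calP$ in $t$ pairs. Select one copy of each voter
and of each candidate, uniformly and independently. This restricts $\calP$ to $\calP_0$
and, by Proposition~\ref{prop:rank}, restricts $\calQ$ to a profile of sign rank at most
$d+2$. Thus more than $E/8$ of the $t$ pairs are always selected. Each is selected with
probability at most $8k^6/(nm)$, so $t>nm/(64k^2)$.

For (1), take the largest $d$ with $2k^3\le\min\{n,m\}$; for (2), take the largest $d$
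with $64k^2\le1/\eps$. If there is no such $d\ge 1$, then $\min\{n,m\}$ or $1/\eps$,
respectively, is bounded by a constant and the claim is trivial.
\end{proof}

When there are as many voters as candidates, large dimension is typical.

\begin{proposition}\label{prop:typical}
As $n\to\infty$, all but a vanishing fraction of the PSC profiles with $n$ voters over
a given set of $n$ candidates have dimension $\Omega(n^{1/3}/\log n)$.
\end{proposition}
\begin{proof}
Let $k=\lfloor(n/2)^{1/3}\rfloor$. By Lemma~\ref{lem:grid} and copying, there are at least
$2^{k^4}$ such profiles. For $1\le d\le n/2$, Warren's bound with $E=n^2$ and $\nu=2nd$
shows that at most $(4en)^{2nd}$ profiles have sign rank at most $d$. This is at most
$2^{k^4/2}$ if $d=\lfloor\gamma n^{1/3}/\log n\rfloor$ for a small constant $\gamma>0$ and
$n$ is large. It remains to apply Proposition~\ref{prop:rank}.
\end{proof}

\section{Embeddings for PSC Profiles}
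In this section we prove the upper bounds. The plan is to divide the candidates into
about $q^2$ blocks of size about $m/q^2$, so that each voter splits only about $q$ blocks.
A polynomial of degree about $q$ in the block number then lets a voter specify her opinion
of all blocks that she does not split, as well as one threshold for each block that she
does. Each candidate supplies a score for every voter, to be compared with the threshold
of its block. We will find these scores in a space whose dimension exceeds the block size
by only a logarithmic factor. The two costs, $q$ and $m/q^2$, balance at $q=m^{1/3}$.

\subsection{Blocks of candidates}
Our first lemma is a discrete form of the planar cutting lemma \citep{CF90,Mat90}.
Like Matou\v{s}ek's proof, ours works with bands between levels.

\begin{lemma}\label{lem:cut}
Let $\calP$ be a PSC profile whose voters have positive integer weights with sum $W$.
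\begin{itemize}
\item[(1)] For every integer $q\ge1$, the set $C$ can be partitioned into at most $5q^2$
classes, each of which is split by voters of total weight at most $4W/q$.
\item[(2)] For every $X\subseteq C$ and every integer $r$ with $1\le r\le|X|$, some
$r$-element subset of $X$ is split by voters of total weight at most $18W\sqrt{r/|X|}$.
\end{itemize}
\end{lemma}
\begin{proof}
For (1), replace each voter of weight $w$ by $qw$ unweighted copies. There are now $qW$
voters, and we need each class to be split by at most $4W$ of them. By
Lemma~\ref{lem:transpose}, the transpose has a single-crossing refinement for some
numbering $c_1,\dots,c_m$ of the candidates. Let $\pi_j(i)\in[qW]$ be the position of
voter $i$ in the $j$-th ranking, and let $h_j=|N(c_j)|$. Thus $i$ approves $c_j$ if and
only if $\pi_j(i)\le h_j$. Since $i$ changes order with each other voter at most once,
\begin{equation}\label{eq:variation}
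\sum_{j<m}|\pi_{j+1}(i)-\pi_j(i)|\le qW.
\end{equation}

For $b=0,\dots,q$, let $\phi_b(y)$ be the point of the interval $[(b-1)W,(b+2)W]$ that is
closest to $y$, and measure the movement inside this interval by
\[
T_b(j)=\sum_{t<j}\ \sum_i\bigl|\phi_b(\pi_{t+1}(i))-\phi_b(\pi_t(i))\bigr|.
\]
No real number is interior to more than three of these intervals, so
$\sum_b|\phi_b(y)-\phi_b(y')|\le3|y-y'|$. By~\eqref{eq:variation}, we get
$\sum_bT_b(m)\le3q^2W^2$. Give $c_j$ the type $(b,\lfloor T_b(j)/W^2\rfloor)$, where
$b=\lfloor h_j/W\rfloor$, and group the candidates by type. The number of classes is at
most $\sum_b(1+T_b(m)/W^2)\le q+1+3q^2\le5q^2$.

Consider a class whose type has first coordinate $b$. If $c_s$ and $c_t$ are its first and
last members, then $T_b(t)-T_b(s)<W^2$. At most $3W$ voters satisfy
$(b-1)W<\pi_s(i)\le(b+2)W$. Let $i$ be any other voter who splits the class.
If $\pi_s(i)\le(b-1)W$, take a member $c_j$ that she disapproves; then $\pi_j(i)>h_j\ge bW$.
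If $\pi_s(i)>(b+2)W$, take a member $c_j$ that she approves; then
$\pi_j(i)\le h_j<(b+1)W$. In both cases she contributes more than $W$ to $T_b(t)-T_b(s)$.
There are therefore fewer than $W$ such voters, which proves (1).

Claim (2) is trivial if $|X|<5r$. Otherwise, restrict $\calP$ to $X$ and apply (1) with
$q=\lfloor\sqrt{|X|/(5r)}\rfloor$. Some class has at least $r$ members, and any $r$ of them
will do, since $4/q\le8\sqrt{5r/|X|}\le18\sqrt{r/|X|}$.
\end{proof}

Next, we turn this bound on total weight into a bound for every voter. We use iterative
reweighting, as in the partition theorem of \citet{Mat92} and the spanning paths of
\citet{CW89}.

\begin{lemma}\label{lem:blocks}
Let $\calP$ be a PSC profile and let $q\ge1$ be an integer. There are a partition of $C$
into blocks $B_1,\dots,B_p$ of size at most $\lceil m/q^2\rceil$ and representatives
$z_t\in B_t$ such that each voter splits $\calO(q+\log n)$ of the blocks and
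$\calO(q+\log n)$ of the pairs $\{z_t,z_{t+1}\}$.
\end{lemma}
\begin{proof}
Let $r=\lceil m/q^2\rceil$ and give each voter weight $1$. While the set $X$ of unassigned
candidates has at least $r$ members, choose an $r$-element block by
Lemma~\ref{lem:cut}(2) and double the weights of the voters who split it. Any candidates
left at the end form one more block. We obtain $p=\lceil m/r\rceil\le q^2$ blocks.

The round with $\lfloor|X|/r\rfloor=j$ multiplies the total weight by at most
$1+18/\sqrt j$. As $\sum_{j\le q^2}1/\sqrt j\le2q$, the final total weight is at most
$ne^{36q}$. Hence the weight of any one voter is doubled at most
$\log(ne^{36q})=\calO(q+\log n)$ times, and she splits at most one further block.

Choose a representative in each block, let $X$ be the set of representatives, and reset
all weights to~$1$. While $|X|\ge2$, choose a pair in $X$ by Lemma~\ref{lem:cut}(2), join it
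by an edge, double the weights of the voters who split it, and remove one of its members
from $X$. The edges form a spanning tree of the representatives. The round with $|X|=j$
multiplies the total weight by at most $1+18\sqrt{2/j}$, so the same calculation shows
that each voter splits $\calO(q+\log n)$ edges.

Take a walk that traverses each edge of the tree twice, and number the blocks in the order
in which their representatives are first visited. A voter who splits $\{z_t,z_{t+1}\}$
splits an edge of the walk between these two visits. Thus the number of such pairs is at
most twice the number of edges that she splits.
\end{proof}

\subsection{A common space for all blocks}
A single block of $r$ candidates trivially has sign rank at most $r$. The difficulty is
that the ranks of different blocks may add up. The next lemma avoids this, because its
space $V$ does not depend on the block. The parameter $\Delta$ controls the number of
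errors, and for $\Delta=1$ there are none.

\begin{lemma}\label{lem:space}
Let $L,r,\Delta\ge1$ be integers and let $\calP$ be a PSC profile with $n=2^L$ voters.
There is a linear space $V$ of functions $[n]\to\R$, of dimension at most
$2L\lceil r/\Delta\rceil$, with the following property. For every $B\subseteq C$ with
$|B|\le r$ there are functions $f_c\in V$ $(c\in B)$ and reals $\theta_i$ $(i\in[n])$ such
that, for every voter $i$, we have $f_c(i)\ne\theta_i$ for all $c\in B$, and
\[
\bigl|\{c\in B: f_c(i)>\theta_i\}\ \triangle\ (v_i\cap B)\bigr|\le2L(\Delta-1).
\]
\end{lemma}
\begin{proof}
Order the voters so that $\calP$ has a single-crossing refinement
$(\succ_1,\dots,\succ_n)$. For $\ell=0,\dots,L$, cut $[n]$ into $2^\ell$ intervals of equal
length, the intervals of \emph{level} $\ell$, and number them from left to right. Let
$I_\ell(i)$ be the interval of level $\ell$ that contains $i$, and let $x_\ell(i)$ be its
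number. Put $K=\lceil r/\Delta\rceil$ and
\[
V=\operatorname{span}\bigl\{\,i\mapsto x_\ell(i)^j\ :\ \ell\in[L],\ 0\le j<2K\,\bigr\}.
\]

Fix $B$. Two candidates \emph{cross} in an interval $I$ if two voters in $I$ rank them
differently. For an interval $I$ of level at least $1$, call $c\in B$ \emph{busy} in $I$ if
it crosses at least $\Delta$ members of $B$ in $I$, and \emph{idle} in $I$ otherwise.
By convention, all of $B$ is busy in the interval of level $0$. Since the refinement is
single-crossing, two candidates cross in at most one interval of each level. Hence every
candidate is busy in at most $K$ intervals of each level. At level $L$ all candidates
are idle.

\emph{The functions.}
Let $I$ be an interval of level at least $1$, and consider the ranking of its first voter.
For $c\in B$, let $\sigma(c,I)$ be twice the number of idle members of $B$ that are below
$c$ in this ranking, plus $1$ if $c$ itself is idle. Thus, if $a_1,\dots,a_t$ are the idle
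candidates from bottom to top, then $\sigma(a_j,I)=2j-1$, and the busy candidates between
$a_j$ and $a_{j+1}$ all have score $2j$.

For $c\in B$ and $\ell\in[L]$, at most $2K$ intervals of level $\ell$ are halves of an
interval in which $c$ is busy. By interpolation, there is a polynomial $P_{c,\ell}$ of
degree less than $2K$ such that
\begin{equation}\label{eq:interpolate}
P_{c,\ell}(x_\ell(i))=\sigma(c,I_\ell(i))
\quad\text{whenever $c$ is busy in $I_{\ell-1}(i)$.}
\end{equation}
We set $f_c(i)=\sum_{\ell=1}^L\eta^\ell P_{c,\ell}(x_\ell(i))$, where $\eta>0$ will be
chosen below. Then $f_c\in V$.

\emph{The thresholds.}
Fix a voter $i$ and a level $\ell\in[L]$. Let $I=I_\ell(i)$, with idle candidates
$a_1,\dots,a_t$ as above. Let $j$ be the largest index with $a_j\notin v_i$, or $0$ if there
is none, and put $\tau_\ell(i)=2j$. We claim that
\begin{itemize}
\item[(i)] every $c\in B$ with $\sigma(c,I)=\tau_\ell(i)$ is busy in $I$;
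\item[(ii)] at most $\Delta-1$ candidates $c\in B\setminus v_i$ have
$\sigma(c,I)>\tau_\ell(i)$;
\item[(iii)] at most $\Delta-1$ candidates $c\in B\cap v_i$ have
$\sigma(c,I)<\tau_\ell(i)$.
\end{itemize}
Claim (i) holds because idle candidates have odd scores. If $c$ is as in (ii), then $j<t$
and $a_{j+1}\in v_i$. The first voter of $I$ ranks $c$ above $a_{j+1}$, while voter $i$
ranks it below. So $c$ crosses the idle candidate $a_{j+1}$ in $I$, and at most $\Delta-1$
members of $B$ do so. Likewise, if $c$ is as in (iii), then $j\ge1$ and $c$ crosses $a_j$
in~$I$. We set $\theta_i=\sum_{\ell=1}^L\eta^\ell\tau_\ell(i)$.

\emph{The comparison.}
Given $i$ and $c$, let $\ell$ be the first level in $[L]$ at which
$\sigma(c,I_\ell(i))\ne\tau_\ell(i)$. It exists by (i), since nobody is busy at level $L$.
By (i) and our convention, $c$ is busy in $I_0(i),\dots,I_{\ell-1}(i)$. Therefore
\eqref{eq:interpolate} applies at the levels $1,\dots,\ell$, and $f_c(i)-\theta_i$ is a
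polynomial in $\eta$ whose lowest nonzero term is
\[
\bigl(\sigma(c,I_\ell(i))-\tau_\ell(i)\bigr)\,\eta^\ell.
\]
Choose $\eta$ so small that this term determines the sign for each of the finitely many
pairs $(i,c)$. Then $f_c(i)\ne\theta_i$. Moreover, if $f_c(i)$ is on the wrong side of
$\theta_i$, then $c$ is one of the exceptions in (ii) or (iii) at level $\ell$. Each voter
has at most $2(\Delta-1)$ exceptions per level, and the lemma follows.
\end{proof}

\subsection{Exact and approximate embeddings}
We now put the blocks together. For the blocks that a voter does not split, we use one
root for each change of opinion, following \citet{AFR85} and \citet{AMY16}.

\begin{proposition}\label{prop:tradeoff}
Let $L,q,\Delta\ge1$ be integers and let $\calP=(v_1,\dots,v_n)$ be a PSC profile with
$n\le2^L$. There is a profile $\calP'=(v'_1,\dots,v'_n)$ with
\[
\sr(\calP')=\calO\Bigl(q+L+\frac{Lm}{q^2\Delta}\Bigr)
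\quad\text{and}\quad
|v_i\triangle v'_i|=\calO\bigl((q+L)L(\Delta-1)\bigr)
\]
for all $i\in[n]$. In particular, $\calP'=\calP$ if $\Delta=1$.
\end{proposition}
\begin{proof}
By copying a voter we may assume that $n=2^L$. Take the blocks $B_1,\dots,B_p$ and
representatives $z_1,\dots,z_p$ of Lemma~\ref{lem:blocks}, and let $\beta(c)$ be the number
of the block that contains $c$. Lemma~\ref{lem:space} with $r=\lceil m/q^2\rceil$ gives one
space $V$ and, for each block $B_t$, functions $f_c\in V$ $(c\in B_t)$ and thresholds
$\theta_{i,t}$.

For a voter $i$, let $S_i$ be the set of all $t$ such that $i$ splits $B_t$, and let $A_i$
be the set of all $t$ such that $i$ splits $\{z_t,z_{t+1}\}$. Both sets have size
$\calO(q+L)$. Let $u_i$ be a polynomial of degree at most $|S_i|$ with
$u_i(t)=\theta_{i,t}$ for all $t\in S_i$. For a suitable sign $s_i\in\{1,-1\}$, the
polynomial $s_i\prod_{t\in A_i}(x-t-\frac12)$ is positive at those $x\in[p]$ with
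$z_x\in v_i$ and negative at the others. Hence
\[
g_i(x)=s_i\prod_{t\in A_i}\bigl(x-t-\tfrac12\bigr)\prod_{t\in S_i}(x-t)^2
\]
is positive if $B_x\subseteq v_i$, negative if $B_x\cap v_i=\emptyset$, and zero if $i$
splits $B_x$. Define
\[
F_{ic}=f_c(i)+\Bigl(\Lambda\,g_i(\beta(c))-u_i(\beta(c))\Bigr).
\]
If $\Lambda$ is large enough, $F_{ic}$ has the correct sign whenever $\beta(c)\notin S_i$.
If $\beta(c)=t\in S_i$, then $F_{ic}=f_c(i)-\theta_{i,t}\neq0$. Thus $F$ represents a
profile $\calP'$ with $|v_i\triangle v'_i|\le2L(\Delta-1)|S_i|$ for all $i$.

It remains to bound the rank. The columns of the matrix $(f_c(i))$ lie in $V$, so its rank
is at most $2L\lceil r/\Delta\rceil\le 2Lm/(q^2\Delta)+4L$. The rows of the second summand
are polynomials of degree $\calO(q+L)$ in $\beta(c)$, so its rank is $\calO(q+L)$.
\end{proof}

Setting $\Delta=1$ yields our main result.

\begin{theorem}\label{thm:exact}
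Let $\calP$ be a PSC profile with $n$ voters and $m$ candidates, and let
$\mu=\min\{n,m\}\ge2$. Then $\sr(\calP)=\calO((\mu\log\mu)^{1/3})$. Consequently, $\calP$
is $d$-DUE, $d$-DE and $d$-PE for some $d=\calO((\mu\log\mu)^{1/3})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:transpose}, in bounding the sign rank we may assume that $\mu=m$.
A single-crossing list contains at most $\binom m2+1$ distinct rankings, each of which
refines $m+1$ votes. After deleting repeated votes we therefore have at most $m^3$ voters.
Apply Proposition~\ref{prop:tradeoff} with $L=\lceil3\log m\rceil$,
$q=\lceil(mL)^{1/3}\rceil$ and $\Delta=1$. The second claim follows from
Proposition~\ref{prop:rank}.
\end{proof}

This theorem can be stated without reference to elections. By a family of
\emph{pseudolines} we mean a family of graphs of continuous functions $\R\to\R$, any two of
which meet at most once.

\begin{corollary}
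Let $\mu=\min\{n,m\}\ge2$. The largest sign rank of the above/below matrix of $m$
pseudolines and $n$ points that lie on none of them is $\Omega(\mu^{1/3})$ and
$\calO((\mu\log\mu)^{1/3})$.
\end{corollary}
\begin{proof}
These matrices are exactly the PSC profiles (cf.\ \citealp{KP19}). Indeed, let each point
approve the curves above it. Move the points slightly, so that none is on a vertical line
through an intersection. Ordering them from left to right and ranking the curves by height
gives a single-crossing refinement. Conversely, given such a refinement, draw candidate $c$
as the polygonal line through the points $(i,-j_i)$, where $j_i$ is its position in
$\succ_i$, and extend it horizontally at both ends. Place voter $i$ at
$(i,-|v_i|-\frac12)$. Now apply Proposition~\ref{prop:rank} and Theorems~\ref{thm:lower}
and~\ref{thm:exact}.
\end{proof}

Larger values of $\Delta$ give a bound that depends on neither $n$ nor $m$. It limits the
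error in every single vote, whereas the lower bound of Theorem~\ref{thm:lower} holds even
if only the average error is limited.

\begin{theorem}\label{thm:approx}
For every PSC profile $\calP$ and every $0<\eps\le1/2$, changing each vote on at most
$\eps m$ candidates suffices to obtain a $d$-DUE profile with
$d=\calO(\eps^{-1/2}\log(1/\eps))$. In particular,
$\dim_\eps(\calP)=\calO(\eps^{-1/2}\log(1/\eps))$.
\end{theorem}
\begin{proof}
We first reduce the number of voters. Let $(\succ_1,\dots,\succ_n)$ be a single-crossing
refinement, and let $\kappa_i\le m^2$ be the number of pairs of candidates on which
$\succ_1$ and $\succ_i$ disagree. Then $\succ_i$ and $\succ_j$ disagree on exactly
$|\kappa_i-\kappa_j|$ pairs. With $x=|v_i\setminus v_j|$ and $y=|v_j\setminus v_i|$ we
thus have $xy\le|\kappa_i-\kappa_j|$, and so
\[
|v_i\triangle v_j|^2=(x-y)^2+4xy\le\bigl(|v_i|-|v_j|\bigr)^2+4|\kappa_i-\kappa_j|.
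\]
Put $\delta=\eps/5$ and group the voters by the pair
$(\lfloor|v_i|/(\delta m)\rfloor,\lfloor\kappa_i/(\delta m)^2\rfloor)$. Two votes in the
same group differ on at most $\sqrt5\,\delta m<\eps m/2$ candidates. There are
$\calO(\eps^{-3})$ groups, hence at most $2^L$ for some positive integer
$L=\calO(\log(1/\eps))$.

Keep one voter from each group, and apply Proposition~\ref{prop:tradeoff} to the resulting
profile with
\[
q=\bigl\lceil\alpha L/\sqrt\eps\,\bigr\rceil,\qquad\Delta=\bigl\lceil Lm/q^3\bigr\rceil,
\]
where $\alpha\ge1$ is a constant. Since $q\ge L$ and $\Delta\ge Lm/q^3$, the new profile has
sign rank $\calO(q)$. Since $\Delta-1<Lm/q^3$, each vote changes on
$\calO(L^2m/q^2)=\calO(\eps m/\alpha^2)$ candidates, which is at most $\eps m/2$ if $\alpha$
is large enough. Finally, give every voter the new vote of the voter kept from her group.
This does not affect the sign rank, and Proposition~\ref{prop:rank} completes the proof.
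\end{proof}

\section{Conclusions and Open Problems}
We have determined, up to logarithmic factors, how many Euclidean dimensions are needed in
the worst case to explain a PSC profile, exactly or approximately. Although this domain is
defined by a single axis, Proposition~\ref{prop:typical} and Theorem~\ref{thm:exact} show
that almost all of its members with $n$ voters and $n$ candidates have dimension
$n^{1/3+o(1)}$. On the other hand, any fixed accuracy can be reached in a number of
dimensions that is independent of the size of the election.

We do not know whether the factors $(\log\mu)^{1/3}$ and $\log(1/\eps)$ are necessary.
Both come from the number of levels in Lemma~\ref{lem:space}. Also, the lower bounds rely
on counting, and it would be interesting to have explicit PSC profiles of polynomially
large dimension. Finally, one can ask the same question for voters who sort the candidates
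into three or more grades. Our construction places one threshold per voter in each block,
so it does not directly apply to such votes.

\end{document}
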